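\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ecost}{\textnormal{\textsc{ECost}}}
\newcommand{\mreg}{\mathrm{MReg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hW}{\widehat{W}}

\title{Sensor Noise Destroys Bounded Regret for Linear Dynamics with Unknown Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a scalar linear control problem on a fixed time horizon, with a known growth rate $a$ and an unknown coefficient $b$ multiplying the control. Carruth showed that if the position is observed exactly and starts away from zero, then the multiplicative regret can be bounded uniformly over all real $a$ and $b$. We show that this fails under any amount $\eps>0$ of white sensor noise, even though the opponent who knows $b$ is given the same sensor: the only strategy with finite worst-case regret is never to apply any control. We then suppose that $|b|\le B$. For a fixed horizon and a fixed nonzero starting position, we determine the optimal regret up to a constant factor for all large $a$, all $\eps\le1$ and all $B\ge3$. In particular, for fixed finite $B\ge 3$, the regret stays bounded as $a\to\infty$ if and only if $\eps=O(a^{-3/2})$.
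\end{abstract}

\section{Introduction}

In agnostic control, one steers a system with unknown parameters for a fixed length of time, with no prior on the parameters, and is judged against an opponent who knows them; see \cite{bounded,survey}. Carruth \cite{carruth} treated the case in which the unknown parameter is the effect of the control itself, and found a strategy with bounded regret. That strategy reads very small changes of position over very short times. Here we ask how much of the result remains when the position is measured with noise.

A particle with position $q(t)$, and a sensor with output $y(t)$, are governed by
\begin{equation}\label{eq: model}
\begin{aligned}
dq(t)&=(aq(t)+bu(t))\,dt+dW(t),& q(0)&=q_0,\\
dy(t)&=q(t)\,dt+\eps\,dV(t),& y(0)&=0,
\end{aligned}
\end{equation}
where $W$ and $V$ are independent standard Brownian motions. We are told $a$, $q_0$, $\eps$ and a time horizon $T>0$, but not $b$. A \emph{strategy} $\sigma$ picks the control $u(t)$ from the readings $(y(s))_{s\le t}$, possibly at random; see Section \ref{sec: strategies}. Its expected cost is
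\[
\ecost(\sigma,b)=\E\int_0^T\big(q(t)^2+u(t)^2\big)\,dt .
\]
We write $J(b)=\min_\sigma\ecost(\sigma,b)$ for the expected cost of an opponent who knows $b$ and uses the same sensor. The \emph{regret} of $\sigma$, and the \emph{optimal regret} when $|b|\le B$, are
\[
\mreg(\sigma,b)=\frac{\ecost(\sigma,b)}{J(b)},\qquad
\cR(a,\eps,B)=\inf_\sigma\sup_{b\in\R,\,|b|\le B}\mreg(\sigma,b).
\]
We allow $B=\infty$. Exact observation is the case $\eps=0$, and the theorem of \cite{carruth} says that if $|q_0|\ge1$, then $\cR(a,0,\infty)\le C(q_0,T)$ for every $a\in\R$.

Our first result is that, with any sensor noise at all, an agnostic controller cannot afford to act.

\begin{thm}\label{thm: zero}
Let $a,q_0\in\R$ and $T,\eps>0$. Let $\sigma$ be a strategy, and let $p$ be the probability that $\int_0^Tu^2\,dt>0$ (this does not depend on $b$). If $p>0$, then
\[
\lim_{|b|\to\infty}\ecost(\sigma,b)=\infty
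\qquad\text{and}\qquad
\limsup_{b\to\infty}\frac{\ecost(\sigma,b)}{\log\log b}\ge2p\eps^2 .
\]
Consequently $u\equiv0$ is the only strategy for which $\sup_{b\in\R}\mreg(\sigma,b)<\infty$.
\end{thm}

The divergence is very slow, so one might hope to recover bounded regret by assuming a bound on $|b|$. Our main result says exactly how much such a bound helps when the system is strongly unstable. Set
\[
\omega=\sqrt{a^2+\eps^{-2}},\qquad M=\min\{a^3\eps^2,\,a\}.
\]

\begin{thm}\label{thm: main}
Fix $q_0\ne0$ and $T>0$. There exists $A\ge1$ such that for all $a\ge A$, $0<\eps\le1$ and $3\le B\le\infty$,
\begin{equation}\label{eq: main}
\cR(a,\eps,B)\approx1+\frac{M}{\log^2(2+M)}+a\eps^2\log\frac e\eps
+\frac1\omega\min\Big\{\log\log B,\ \frac{e^{2aT}}{a\eps^2}\Big\}.
\end{equation}
Here $\approx$ means that the ratio of the two sides lies between two positive constants depending only on $q_0$ and $T$.
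\end{thm}

When $B=\infty$, the optimal regret is of order $e^{2aT}/(a\eps^2\omega)$. This tends to infinity as $\eps\to0$, although for $|q_0|\ge1$ the regret at $\eps=0$ is bounded. When $3\le B\le\exp(e^a)$, the last term of \eqref{eq: main} is at most $1$, and we find for example that
\[
\cR(a,\eps,B)\approx
\begin{cases}
1&\text{if }\eps\le a^{-3/2},\\
a^3\eps^2/\log^2(2+a^3\eps^2)&\text{if }a^{-3/2}\le\eps\le a^{-1},\\
a/\log^2a&\text{if }a^{-1}\le\eps\le(\log a)^{-2},\\
a&\text{if }\eps=1.
\end{cases}
\]
For such $B$, bounded regret is possible precisely when $\eps=O(a^{-3/2})$. The opponent can tolerate much more noise. For $\eps\le a^{-1}$ and $|b|\le a$, the cost $J(b)$ has the same order of magnitude as with exact observation (compare Lemma \ref{lem: J} below with \cite[Lemma 3]{carruth}).

We now explain the three nonconstant terms in \eqref{eq: main}. Each comes from a different obstruction.

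The last term, like Theorem \ref{thm: zero}, is caused by large $b$. A noisy sensor reveals $b$ only through a displacement of the particle, so each unit of information about $b$ costs about $\eps^2$, however fast we collect it (Lemma \ref{lem: pay}). Before applying a sizable control we must rule out each very large order of magnitude of $b$. Chance fluctuations make some of these look plausible, and telling a fluctuation from a real effect can take $\log\log B$ units of information.

The term involving $M$ is caused by small $b$. Between $ae^{-aT}$ and $a$ there are about $aT$ orders of magnitude to search, and the particle runs away at rate $a$ while we search them. In \cite{carruth} the tests can be made as short as one likes at no extra cost. With sensor noise, a test of short duration $\delta$ needs control energy proportional to $\eps^2/\delta^2$. We must choose between an expensive search and a late one.

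The term $a\eps^2\log(e/\eps)$ comes from the starting position. An opponent who knows $b$ can cancel $q_0$ at once, without consulting the sensor. We can correct our error only after it has grown large enough to be seen.

For the upper bound we keep the plan of \cite{carruth}: search the magnitudes of $b$ from large to small in a series of Testing Epochs, and give up if nothing is found. To match the lower bound we replace each test by a sequence of pulses of doubling information, abandoned at the first negative result. A wrong magnitude is then usually dismissed very quickly, while a magnitude that survives comes with an estimate of $b$ so reliable that we never need to revise it.

We next discuss earlier work. Sensor noise entered agnostic control in \cite{gurevich}, where the unknown is an additive drift and so can be learned without acting. Lower bounds for adaptive control with noisy observations appear in \cite{ziemann,liu}. They concern the growth of additive regret as $T\to\infty$ on local or compact parameter sets. Jia \cite{jia} shows, for an episodic problem with exact observation, that zero control is minimax when the unknown gain is confined to a \emph{small} ball. In Theorem \ref{thm: zero} the cause is instead that the gain may be large. We know of no earlier bounds on $\cR(a,\eps,B)$ for $\eps>0$.

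Several of our tools are borrowed. The iterated logarithm is the one found by Farrell \cite{farrell} for sequential tests (see also \cite{duchi}), and we obtain it by the usual change of measure over disjoint scales. Dropping candidates early is a standard device in sequential search; see, e.g., \cite{malloy}. Section \ref{sec: start} uses Le Cam's two-point method, averaged over the parameter much as in \cite[Section 6]{liu}.

The paper is organized as follows. Section \ref{sec: prelim} recalls the Kalman--Bucy filter. Section \ref{sec: strategies} defines strategies and proves Theorem \ref{thm: zero}. Section \ref{sec: conventions} fixes conventions and estimates $J(b)$. The lower bounds in Theorem \ref{thm: main} are proved in Sections \ref{sec: large} and \ref{sec: small}, and the upper bound in Section \ref{sec: upper}.

\section{Preliminaries}\label{sec: prelim}

In this section and the next, $a,q_0\in\R$ and $T,\eps>0$ are arbitrary. We write
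\[
\Gamma=\eps^2\omega^2=1+a^2\eps^2 .
\]

Let $\kappa(t,b)$ solve the Riccati equation $\partial_t\kappa=1+2a\kappa-b^2\kappa^2$ with $\kappa(0,b)=0$. By the comparison principle for ODEs, $\kappa$ is nonincreasing in $|b|$ and $b^2\kappa$ is nondecreasing in $|b|$. If $a>0$ and $r=\sqrt{a^2+b^2}$, then
\[
\frac1{\kappa(t,b)}=\frac{b^2}{r+a}+\frac{2r}{e^{2rt}-1}.
\]
The last fraction is at most $2a/(e^{2at}-1)=1/\kappa(t,0)$. Hence, with absolute constants,
\begin{equation}\label{eq: kappa}
\kappa(t,b)\approx\min\Big\{\frac{a+|b|}{b^2},\ \frac{e^{2at}-1}{a}\Big\}\qquad\text{for }a>0 .
\end{equation}

Let $q^\circ,y^\circ$ solve \eqref{eq: model} with $u=0$. Let $\cF_t$ be the filtration generated by $y^\circ$, and let $m^\circ(t)=\E[q^\circ(t)|\cF_t]$. The Kalman--Bucy theorem \cite[Chapter 10]{ls} states that $q^\circ(t)-m^\circ(t)$ has variance $P(t)=\kappa(t,1/\eps)$, and that there is an $\cF_t$-Brownian motion $\hW$ with
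\[
dy^\circ=m^\circ dt+\eps\,d\hW,\qquad dm^\circ=am^\circ dt+\eps\ell\,d\hW,\qquad\text{where }\ell=P/\eps^2 .
\]
The gain $\ell$ satisfies
\begin{equation}\label{eq: ell}
\dot\ell=\eps^{-2}+2a\ell-\ell^2,\qquad0\le\ell\le a+\omega\le2\omega,\qquad|a-\ell|\le\omega .
\end{equation}
The process $e^{-at}m^\circ(t)$ is a Gaussian martingale with mean $q_0$. Its variance is at most that of $e^{-at}q^\circ(t)$, which gives
\begin{equation}\label{eq: var}
\int_0^te^{-2as}\eps^2\ell(s)^2\,ds\le\min\Big\{t,\frac1{2a}\Big\}\qquad\text{for }a>0 .
\end{equation}

\section{Agnostic control with a noisy sensor}\label{sec: strategies}

For any control $u$, the solution of \eqref{eq: model} is
\begin{equation}\label{eq: x}
q=q^\circ+bx,\qquad y(t)=y^\circ(t)+b\int_0^tx\,ds,\qquad x(t)=\int_0^te^{a(t-s)}u(s)\,ds .
\end{equation}
A \emph{strategy} is a progressively measurable functional $u(t)=U(t,y)$, not depending on $b$, such that for each $b\in\R$ the equations \eqref{eq: x} have an $\cF_t$-adapted solution $y$ with $\int_0^Tu^2\,dt<\infty$ almost surely. The functional may also depend on an independent random seed, which we then include in $\cF_0$. The expected cost is allowed to be infinite. We write $\prob_b$ and $\E_b$ for the law of $y$ (and the seed) when the parameter is $b$.

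For a given $b$ we can recover $y^\circ$ from $y$, so $\cF_t$ is also the history of $y$. The conditional mean of $q(t)$ is $m=m^\circ+bx$, and
\begin{gather}
dm=(am+bu)\,dt+\eps\ell\,d\hW,\qquad dy=m\,dt+\eps\,d\hW,\label{eq: m}\\
\ecost(\sigma,b)=\E_b\int_0^T(m^2+u^2)\,dt+\int_0^TP\,dt .\label{eq: cost}
\end{gather}
The classical completion of squares with $\kappa(T-t,b)m(t)^2$ (see \cite{astrom}) gives
\begin{gather}
J(b)=q_0^2\kappa(T,b)+\int_0^T\kappa(T-t,b)\,\eps^2\ell(t)^2\,dt+\int_0^TP\,dt,\label{eq: J}\\
\ecost(\sigma,b)\ge\kappa(T-t,b)\,\E_b[m(t)^2]\qquad\text{for all }t\in[0,T].\label{eq: togo}
\end{gather}

We cannot compute $m$ without knowing $b$. We can, however, compute the processes $n$, $z$, $Y$ defined by $n(0)=q_0$, $z(0)=Y(0)=0$ and
\[
dn=an\,dt+\ell\,(dy-n\,dt),\qquad\dot z=(a-\ell)z+u,\qquad dY=\eps^{-1}(dy-n\,dt).
\]
Thus $n$ is the filter that believes $b=0$; under $\prob_0$ it equals $m^\circ$. By \eqref{eq: m}, the difference $m-n$ satisfies the same ODE as $bz$. Therefore
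\begin{equation}\label{eq: nz}
m=n+bz,\qquad dY=\eps^{-1}bz\,dt+d\hW .
\end{equation}
We define
\[
S(t)=\eps^{-2}\int_0^tz^2\,ds,\qquad X(t)=\eps^{-1}\int_0^tz\,dY,\qquad\cE(t)=\int_0^tu^2\,ds,
\]
and we call $S$ the \emph{information} and $\cE$ the \emph{energy}.

The map $y\mapsto Y$ is causal, has a causal inverse, and does not involve $b$. So $z$ is a nonanticipating functional of $Y$, and $S(T)<\infty$ almost surely under every $\prob_b$. Under these conditions Girsanov's theorem \cite[Theorem 7.7]{ls} shows that the measures $\prob_b$ are equivalent, and that for every stopping time $\theta\le T$,
\begin{equation}\label{eq: lr}
\frac{d\prob_b}{d\prob_0}\Big|_{\cF_\theta}=L_b:=\exp\big(bX(\theta)-\tfrac12b^2S(\theta)\big).
\end{equation}

\begin{lem}\label{lem: com}
Let $\theta\le T$ be a stopping time, and let $b,b'\in\R$, $K>0$, $r>1$. If $\xi\ge0$ is $\cF_\theta$-measurable and vanishes whenever $(b-b')^2S(\theta)>K$, then
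\[
\E_b[\xi]\le e^{(r-1)K/2}\big(\E_{b'}[\xi^{r/(r-1)}]\big)^{(r-1)/r}.
\]
\end{lem}

\begin{proof}
Let $b''=rb+(1-r)b'$. Then
\[
(L_b/L_{b'})^r=(L_{b''}/L_{b'})\exp\big(\tfrac12r(r-1)(b-b')^2S(\theta)\big),
\]
and $\E_{b'}[L_{b''}/L_{b'}]=1$. Now apply H\"older's inequality to $\E_{b'}[\xi L_b/L_{b'}]$.
\end{proof}

Unless we say otherwise, we use Lemma \ref{lem: com} with $r=2$. The next lemma shows that information has to be paid for. It has no counterpart when $\eps=0$.

\begin{lem}\label{lem: pay}
For any strategy $\sigma$ and any $b\in\R$,
\[
\eps\big(\E_b[b^2S(T)]\big)^{1/2}\le\ecost(\sigma,b)^{1/2}+|q_0|P(T)^{1/2}.
\]
\end{lem}

\begin{proof}
We may assume that the expected cost is finite. Write $n=\bar n+\tilde n$, where $\bar n(t)=q_0\exp\int_0^t(a-\ell)\,ds$. Differentiating the Riccati equation gives $\ddot P=2(a-\ell)\dot P$, and $\dot P(0)=1$. Hence $\bar n^2=q_0^2\dot P$ and $\int_0^T\bar n^2dt=q_0^2P(T)$.

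The other part satisfies $\tilde n(0)=0$ and $d\tilde n=((a-\ell)\tilde n+\ell m)\,dt+\eps\ell\,d\hW$. Since $\ell(t)\sim t/\eps^2$ as $t\to0$, we have $\E_b[\tilde n(t)^2]=O(t^3)$, so $\E_b[\tilde n^2/\ell]\to0$ as $t\to 0$. For $t>0$, It\^o's formula and \eqref{eq: ell} give
\[
\frac d{dt}\E_b\Big[\frac{\tilde n^2}\ell\Big]
=\E_b\Big[2m\tilde n-\tilde n^2-\frac{\tilde n^2}{\eps^2\ell^2}\Big]+P
\le\E_b\big[m^2-(m-\tilde n)^2\big]+P .
\]
Integrating and using \eqref{eq: cost}, we get $\E_b\int_0^T(m-\tilde n)^2dt\le\ecost(\sigma,b)$. Since $bz=(m-\tilde n)-\bar n$, the lemma follows from the triangle inequality in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: zero}]
The events $\{\cE(T)=0\}$ and $\{S(T)=0\}$ coincide, and the density \eqref{eq: lr} equals $1$ on them. Hence $\prob_b[S(T)>0]=p$ for every $b$.

For fixed $K$, Lemma \ref{lem: com} gives
\begin{equation}\label{eq: zero 1}
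\prob_b[0<b^2S(T)\le K]\le e^{K/2}\,\prob_0[0<S(T)\le Kb^{-2}]^{1/2}\to0
\end{equation}
as $|b|\to\infty$. Thus $\liminf\E_b[b^2S(T)]\ge pK$ for every $K$, and Lemma \ref{lem: pay} shows that $\ecost(\sigma,b)\to\infty$.

Next fix $0<\gamma<1$ and $1<r<1/\gamma$. For $i\ge2$ let $b_i=i!$, $K_i=2\gamma\log i$ and
\[
\cA_i=\{1<b_i^2S(T)\le K_i\}.
\]
These events are disjoint because $K_i\le i^2$. So $\prob_0[\cA_i]\le1/i$ for infinitely many $i$. Along these $i$, Lemma \ref{lem: com} gives $\prob_{b_i}[\cA_i]\le i^{(r-1)(\gamma-1/r)}\to0$. Together with \eqref{eq: zero 1} for $K=1$, this yields $\prob_{b_i}[b_i^2S(T)>K_i]\to p$. Since $K_i\sim2\gamma\log\log b_i$, Lemma \ref{lem: pay} shows that the $\limsup$ in the theorem is at least $2\gamma p\eps^2$. We let $\gamma\to1$.

Finally, \eqref{eq: J} gives $0<\int_0^TP\,dt\le J(b)\le J(0)$, and the strategy $u\equiv0$ has expected cost $J(0)$ for every $b$. So the worst-case regret is finite if $p=0$ and infinite if $p>0$.
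\end{proof}

\section{Conventions for the proof of Theorem \ref{thm: main}}\label{sec: conventions}

From now on:
\begin{itemize}
\item We fix $q_0\ne0$ and $T>0$. The symbols $c,C,C',\dots$ denote positive constants depending only on $q_0$ and $T$, whose values may change between occurrences.
\item We assume that $0<\eps\le1$ and $a\ge A$, where $A$ is large enough in terms of $q_0$ and $T$.
\end{itemize}
We will use the elementary relations
\begin{equation}\label{eq: elem}
\frac M2\le\frac{a^3}{\omega^2}\le M,\qquad\frac1\omega\le\frac\Gamma\omega=\eps^2\omega\le2a,\qquad\Gamma\le(2+M)^2 .
\end{equation}

\begin{lem}\label{lem: J}
The function $J$ has the following properties.
\begin{enumerate}[label={\emph{(\Alph*)}}]
\item $J(b)$ is nonincreasing in $|b|$, and $b^2J(b)$ is nondecreasing in $|b|$. Moreover, $c\eps^2\omega\le J(b)\le J(0)\le Ce^{2aT}/a$.
\item If $|b|\ge a$, then $J(b)\approx\Gamma\,(|b|^{-1}+\omega^{-1})$.
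\item If $ae^{-aT}\le|b|\le a$, then
\[
c\Big(a+\Gamma\log\Big(1+\frac{b^2e^{2aT}}{a^2\Gamma}\Big)\Big)\le b^2J(b)\le C\min\Big\{a\Gamma,\ a+\frac{b^2e^{2aT}}{a^2}\Big\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For all $t$ we have $P\le2\eps^2\omega$ and $\eps^2\ell^2\le4\Gamma$. Define $t_*\le T/4$ by $e^{2at_*}=2\Gamma$. For $t\ge t_*$, \eqref{eq: kappa} gives $P\approx\eps^2\omega$ and $\eps^2\ell^2\approx\Gamma$. The sum of the two integrals in \eqref{eq: J} is largest at $b=0$, where it equals $\int_0^T\mathrm{Var}[q^\circ(t)]\,dt\le e^{2aT}/(4a^2)$.

Inserting these facts and \eqref{eq: kappa} into \eqref{eq: J} proves (A) and the upper bounds in (B) and (C). It also gives $J(b)\ge c(a+|b|)/b^2$ for $|b|\ge ae^{-aT}$. For $|b|\ge a$ we have $\Gamma/|b|\le1/|b|+\eps^2\omega$, so (B) follows.

It remains to obtain the logarithm in (C). Let $g(t)=b^2e^{2at}/a^2$. For $t\ge1/a$, \eqref{eq: kappa} gives $b^2\kappa(t,b)\ge c\,\dot g/(1+g)$. The middle term of \eqref{eq: J} therefore yields
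\[
b^2J(b)\ge c\Gamma\int_{1/a}^{T-t_*}\frac{\dot g}{1+g}\,dt=c\Gamma\log\frac{1+g(T-t_*)}{1+g(1/a)} .
\]
Since $g(1/a)\le e^2$ and $g(T-t_*)\ge10g(1/a)$, we have $(1+g(1/a))^2\le1+g(T-t_*)$. So the last logarithm is at least $\frac12\log(1+g(T-t_*))$. As $g(T-t_*)=b^2e^{2aT}/(2a^2\Gamma)$, this proves (C).
\end{proof}

In Sections \ref{sec: large} and \ref{sec: small} we fix a strategy $\sigma$ and a number $R\ge1$ with
\[
\ecost(\sigma,b)\le R\cdot J(b)\qquad\text{for all }|b|\le B,
\]
and we bound $R$ from below by each term of \eqref{eq: main}.

\section{The lower bound from large $b$}\label{sec: large}

\begin{prop}\label{prop: large}
We have $R\omega\ge c\min\{\log\log B,\ e^{2aT}/(a\eps^2)\}$.
\end{prop}

\begin{proof}
It is enough to treat finite $B$. Since $R\ge1$, we may assume that $\log\log B\ge\omega$, and hence that $\sqrt B\ge\omega$.

Let $\sqrt B\le b\le B$. By Lemma \ref{lem: J}(B), $\ecost(\sigma,b)\le CR\eps^2\omega$. Lemma \ref{lem: pay} and the identity $n=m-bz$ then give
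\[
\E_b[b^2S(T)]\le CR\omega,\qquad\E_b\int_0^Tn^2dt\le CR\eps^2\omega .
\]
Set $K=C'R\omega\ge2$ with $C'$ large, and let $\cA=\{\int_0^Tn^2dt\le K\eps^2\}$. By Markov's inequality,
\begin{equation}\label{eq: large 1}
\prob_b[\cA\text{ and }b^2S(T)\le K]\ge3/4 .
\end{equation}
If $K\eps^2\ge q_0^2e^{2aT-2}/(4a)$, the proposition holds. Assume the contrary, and let
\[
Z=a\int_{T-1/a}^Te^{-at}n(t)\,dt .
\]
On $\cA$, the Cauchy--Schwarz inequality gives $Z^2\le ae^{2-2aT}K\eps^2\le q_0^2/4$. Under $\prob_0$, the variable $Z$ has mean $q_0$, and by \eqref{eq: var} its variance is at most $1/(2a)$. Hence $\prob_0[\cA]\le C/a$. Lemma \ref{lem: com} now gives
\[
\prob_b[\cA\text{ and }b^2S(T)\le1]\le Ca^{-1/2}\le1/4 .
\]
By \eqref{eq: large 1}, the event $\cA_b=\{1<b^2S(T)\le K\}$ has $\prob_b[\cA_b]\ge1/2$. Another application of Lemma \ref{lem: com} gives $\prob_0[\cA_b]\ge e^{-K}/4$.

The events $\cA_b$ with $b^2=BK^i$, for integers $0\le i\le\log B/\log K$, are disjoint. Therefore $\log B\le4e^K\log K\le e^{2K}$, that is, $K\ge\frac12\log\log B$.
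\end{proof}

\section{The lower bounds from small $b$}\label{sec: small}

The two bounds in this section use only values $0<b\le1$.

\subsection{The speed of the search}

\begin{prop}\label{prop: search}
We have $R\ge cM/\log^2(2+M)$.
\end{prop}

\begin{proof}
We may assume that $R\le M$; in particular $R\le a$. Since $\ell\ge0$, we have $\frac d{dt}z^2\le2zu+2az^2$. Integrating gives, along every path,
\begin{equation}\label{eq: speed}
\eps^2\dot S=z^2\le2\eps\sqrt{S\cE}+2a\eps^2S .
\end{equation}
Thus information can grow quickly only if a lot of energy has been spent.

Let $j_0=\lfloor aT/4\rfloor$. For $0\le j\le j_0$, let $\theta_j$ be the first time at which $S=e^{2j}$, or $T$ if there is no such time. For $1\le j\le j_0$ set
\[
v_j=\eps^{-1}e^{1-j}\cE(\theta_j)^{1/2}+a .
\]
With $b=e^{-j}$ we have $b^2S(\theta_j)\le1$, and Lemma \ref{lem: J}(C) gives $\E_b[\cE(\theta_j)]\le CRa\Gamma e^{2j}$. By Lemma \ref{lem: com}, $\E_0[v_j]\le C\omega\sqrt{Ra}$. So for a suitable $C_1\ge1$, the event
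\[
\cA=\Big\{\sum_{j=1}^{j_0}v_j\le C_1j_0\,\omega\sqrt{Ra}\Big\}
\]
satisfies $\prob_0[\cA]\ge3/4$.

By \eqref{eq: speed}, the derivative of $\frac12\log S$ is at most $v_j$ on $(\theta_{j-1},\theta_j)$. If $\theta_{j_0}<T$, it follows that $\theta_{j_0}\ge\sum_jv_j^{-1}\ge j_0^2/\sum_jv_j$. Define
\[
t_1=\frac{j_0}{C_1\omega\sqrt{Ra}}\le\frac T4 .
\]
We have shown that $\theta_{j_0}\ge t_1$ on $\cA$. By \eqref{eq: elem},
\begin{equation}\label{eq: t1}
at_1\ge c\sqrt{M/R}.
\end{equation}

Now take $b=e^{-aT/2}$. On $\cA$ we have $b^2S(t_1)\le1$, and \eqref{eq: speed} and \eqref{eq: elem} give
\[
b^2z(t_1)^2\le2b^2\eps^2e^{2j_0}v_{j_0}\le Ca^3e^{-aT/2}\le q_0^2/4 .
\]
Under $\prob_0$ the variable $n(t_1)$ is normal with mean $q_0e^{at_1}$, so $|n(t_1)|\ge|q_0|e^{at_1}$ with probability at least $1/2$. Hence the $\cF_{t_1}$-measurable event
\[
\big\{b^2S(t_1)\le1\ \text{ and }\ |n(t_1)+bz(t_1)|\ge\tfrac12|q_0|e^{at_1}\big\}
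\]
has $\prob_0$-probability at least $1/4$. By Lemma \ref{lem: com}, its $\prob_b$-probability is at least $1/(16e)$. So $\E_b[m(t_1)^2]\ge ce^{2at_1}$.

By \eqref{eq: togo} and \eqref{eq: kappa}, $\ecost(\sigma,b)\ge cae^{2at_1}/b^2$. On the other hand, $J(b)\le Ca\Gamma/b^2$. Therefore $e^{2at_1}\le CR\Gamma\le C(2+M)^3$. Comparing with \eqref{eq: t1} gives $\sqrt{M/R}\le C\log(2+M)$.
\end{proof}

\subsection{Cancelling the starting position}\label{sec: start}

\begin{prop}\label{prop: start}
We have $R\ge ca\eps^2\log(e/\eps)$.
\end{prop}

\begin{proof}
Since $\eps\log(e/\eps)\le1$, we may assume that $R\le a\eps$. Then $a\eps\ge1$ and $M=a$. If $a\eps^2\le1$, then $a\eps^2\log(e/\eps)\le\log(ea)$, and Proposition \ref{prop: search} suffices. So we also assume that $a\eps^2\ge1$.

Let $b_0=a^{3/2}e^{-aT}$, and define $t_1$ by $e^{2at_1}=a$. For $b\in[b_0,3b_0]$, Lemma \ref{lem: J}(C) gives
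\begin{equation}\label{eq: start 1}
\E_b[b^2\cE(T)]\le CRa,\qquad\E_b\int_0^Tm^2dt\le CRe^{2aT}/a^2 .
\end{equation}
Let $w(t)=q_0e^{at}+bx(t)$, so that $\dot w=aw+bu$. This is the part of the position that is not due to $W$.

We first show that $w$ must be small. By \eqref{eq: var}, $m-w=m^\circ-q_0e^{at}$ has second moment at most $e^{2at}/(2a)$. So \eqref{eq: start 1} provides a time $t'\in[T-1/a,T]$ with $\E_b[w(t')^2]\le CRe^{2at'}/a$. From
\[
w(t_1)=e^{-a(t'-t_1)}w(t')-b\int_{t_1}^{t'}e^{-a(s-t_1)}u(s)\,ds
\]
and \eqref{eq: start 1} we get $\E_b[w(t_1)^2]\le CR$. Next, $b^2u^2=(\dot w-aw)^2\ge a^2w^2-a\frac d{dt}w^2$. Integrating over $[0,t_1]$ gives $a^2\int_0^{t_1}w^2dt\le b^2\cE(T)+aw(t_1)^2$, and hence
\begin{equation}\label{eq: start 2}
\E_b\int_0^{t_1}w^2dt\le CR/a\qquad\text{for }b\in[b_0,3b_0].
\end{equation}

We next bound the information. We have $\frac d{dt}(x-z)=(a-\ell)(x-z)+\ell x$ and $0\le\ell(s)\le\kappa(s,0)/\eps^2\le e^{2as}/(2a\eps^2)$. Therefore
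\[
|x(t)-z(t)|\le\frac{e^{at}}{2a\eps^2}\int_0^te^{as}|x(s)|\,ds .
\]
It follows that $\|x-z\|_{L^2[0,t]}\le e^{2at}(4a^2\eps^2)^{-1}\|x\|_{L^2[0,t]}$. For $t\le t_1$ the factor on the right is at most $1$, so $\int_0^tz^2ds\le4\int_0^tx^2ds$. Since $bx=w-q_0e^{at}$, \eqref{eq: start 2} gives
\begin{equation}\label{eq: start 3}
\E_b[b^2S(t)]\le\frac{C\psi(t)}{a\eps^2}\quad\text{for }t\le t_1,\qquad\text{where }\psi(t)=a\eps^2+R+e^{2at}.
\end{equation}

Finally, we show that this much information does not allow $w$ to be very small. Fix $t\le t_1$ and $b\in[b_0,2b_0]$, and let $h=c_1b_0(a\eps^2/\psi(t))^{1/2}\le b_0$. By \eqref{eq: lr}, the relative entropy of $\prob_b$ with respect to $\prob_{b+h}$ on $\cF_t$ is $\frac12h^2\E_b[S(t)]$. By \eqref{eq: start 3}, this is at most $1/2$ if $c_1$ is small. Pinsker's inequality then bounds the total variation distance by $1/2$.

The variable $x(t)$ is determined by the readings up to time $t$, and $w(t)=b\,(x(t)+q_0e^{at}/b)$. The numbers $q_0e^{at}/b$ and $q_0e^{at}/(b+h)$ differ by at least $ce^{at}h/b_0^2$, so $-x(t)$ is always at least half that far from one of them. Hence
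\[
\E_b[w(t)^2]+\E_{b+h}[w(t)^2]\ge c\,e^{2at}h^2/b_0^2=c'\eps^2\dot\psi(t)/\psi(t).
\]
We average over $b\in[b_0,2b_0]$, noting that $h$ does not depend on $b$. This gives $b_0^{-1}\int_{b_0}^{3b_0}\E_b[w(t)^2]\,db\ge c\eps^2\dot\psi/\psi$. Integrating over $t\in[0,t_1]$ and using \eqref{eq: start 2}, we obtain
\[
R\ge ca\eps^2\log\frac{\psi(t_1)}{\psi(0)}=ca\eps^2\log\Big(1+\frac{a-1}{a\eps^2+R+1}\Big)\ge ca\eps^2\log\Big(1+\frac1{6\eps}\Big).
\]
This proves the proposition.
\end{proof}

\section{The strategy for bounded $b$}\label{sec: upper}

Set
\[
R_0=1+\frac M{\log^2(2+M)}+a\eps^2\log\frac e\eps .
\]

\begin{prop}\label{prop: upper}
For every finite $B\ge3$ there is a strategy $\sigma$ such that
\[
\ecost(\sigma,b)\le C\Big(R_0+\frac{\log\log(3+|b|)}\omega\Big)J(b)\qquad\text{for all }|b|\le B .
\]
\end{prop}

\subsection{Definition of the strategy}

Define $t_0\le T/4$ by $e^{2at_0}=1+a\eps^2$. The magnitudes that we search are
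\[
\beta_j=ae^{\,j-a(T-t_0)},\qquad j=0,1,2,\dots .
\]
We call $j$ \emph{low} if $\beta_j\le a$, that is, if $j\le a(T-t_0)$. Otherwise we call $j$ \emph{high}. For $j\ge1$ we define a feedback rate, a control time and a confidence level by
\[
k_j=\min\{\omega,\max\{a,\beta_j\}\},\quad D_j=\min\{j/a,T\},\quad H_j=400k_jD_j+64\log j .
\]
We also define a time scale for testing,
\[
\delta_j=\frac\eta{\omega\sqrt{K_j}},\qquad\text{where}\quad
K_j=\begin{cases}
j&\text{if }j\le\log(2+M),\\
R_0j&\text{if $j$ is low and }j>\log(2+M),\\
\beta_j&\text{if $j$ is high}.
\end{cases}
\]
Here $\eta\in(0,1]$ is a constant to be chosen in Section \ref{sec: prob}; until then, constants do not depend on $\eta$. Every $j\le\log(2+M)$ is low. For low $j$ we have $k_jD_j=j$. For high $j$ we have $k_jD_j\le T\beta_j$ and $j\le aT+\log(\beta_j/a)$. So $H_j\le CK_j$ in all cases.

Our tests are made of \emph{pulses}. A pulse with information $s$ and duration $\delta$ starts at a time $t'$ with $z(t')=0$. During the pulse we apply the control $u=\dot z-(a-\ell)z$ that produces
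\[
z(t)=\eps\sqrt{2s/\delta}\,\sin\big(\pi(t-t')/\delta\big),\qquad t'\le t\le t'+\delta .
\]
The pulse returns $z$ to $0$ and increases $S$ by $s$. By \eqref{eq: ell}, it uses energy at most $2\eps^2s(\pi^2\delta^{-2}+\omega^2)$. By \eqref{eq: nz}, it yields the estimate
\[
\hat b=\frac{X(t'+\delta)-X(t')}s=b+\frac N{\sqrt s},
\]
where $N$ is a standard normal variable independent of $\cF_{t'}$.

We now define the strategy. It is convenient to define it for all $t\ge0$ and then cut it off at time $T$. Let $j^*$ be the least $j$ with $\beta_j>2B$. At time $0$ we enter Testing Epoch $j^*$.

\medskip
\noindent\underline{Testing Epoch $j$ (for $j^*\ge j\ge1$)}: Let $I_j=\lceil\log_2H_j\rceil$. For $i=1,\dots,I_j$ in turn, we send a pulse with
\[
\text{information }\ 2^i\beta_j^{-2}\qquad\text{and duration }\ \delta_j2^{i/2}\min\{i,I_j+1-i\}.
\]
As soon as a pulse returns $|\hat b|<\beta_j$, we \emph{reject} $j$ and enter Testing Epoch $j-1$. If all $I_j$ pulses return $|\hat b|\ge\beta_j$, we set $\mu=j$, keep the estimate $\hat b$ from the last pulse, and stop testing. If we reject $j=1$, we set $\mu=0$ and stop testing.

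\medskip
\noindent\underline{Waiting Epoch}: Let $\theta$ be the time at which testing stops, and let $\tau=\max\{\theta,t_0\}$. We set $u=0$ on $[\theta,\tau]$.

\medskip
\noindent\underline{Control Epoch}: This Epoch occurs only if $\mu\ge1$. On $[\tau,\tau+D_\mu]$ we set
\[
u=-\frac{a+k_\mu}{\hat b}\,\hat m,\qquad d\hat m=(a\hat m+\hat bu)\,dt+(a+\omega)(dy-\hat m\,dt),\qquad\hat m(\tau)=n(\tau).
\]

\noindent\underline{Final Epoch}: We set $u=0$ at all later times.

\medskip
This rule consists of finitely many prescribed pulses followed by a linear feedback, so it is a strategy in the sense of Section \ref{sec: strategies}. The factor $\min\{i,I_j+1-i\}$ is chosen so that its inverse squares have bounded sum, while the durations sum to at most $C\delta_j\sqrt{H_j}$. Consequently, along every path, Testing Epoch $j$ has
\begin{equation}\label{eq: epoch}
\text{duration}\le\frac{C\eta}\omega,\qquad\text{information}\le\frac{4H_j}{\beta_j^2},\qquad\text{energy}\le\frac{C\Gamma K_j}{\eta^2\beta_j^2}.
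\end{equation}

The next lemma says that the search is affordable and fast.

\begin{lem}\label{lem: param}
The following hold.
\begin{enumerate}[label={\emph{(\Alph*)}}]
\item $\sum_{i\ge j}\Gamma K_i\beta_i^{-2}\le CR_0J(\beta_j)$ for every $j\ge1$.
\item $\sum_{j\ \mathrm{high}}\delta_j\le C\eta/\omega$ and $a\sum_{j\ge1}\delta_j\le C\eta\log(2+M)$.
\end{enumerate}
\end{lem}

\begin{proof}
Within each of the three ranges in the definition of $K_j$, the terms $K_j\beta_j^{-2}$ decay geometrically. Since $J$ is nonincreasing, (A) will follow from
\begin{equation}\label{eq: param}
\Gamma K_j\le CR_0\,\beta_j^2J(\beta_j).
\end{equation}
For high $j$ this is a consequence of Lemma \ref{lem: J}(B). For low $j$, Lemma \ref{lem: J}(C) and the inequality $e^{2at_0}\ge\Gamma/a$ give
\[
\beta_j^2J(\beta_j)\ge c\big(a+\Gamma\log(1+e^{2j}/a)\big).
\]
If $a\eps\le1$, then $\Gamma j\le2aT$ and \eqref{eq: param} follows. Suppose that $a\eps>1$, so that $M=a$ and $\Gamma\le2a^2\eps^2$. If $j>\log(2+a)$, then $\log(1+e^{2j}/a)\ge j$, and \eqref{eq: param} follows again. For the remaining $j$ we have $K_j=j$, and by Bernoulli's inequality
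\[
2j\le\log(1+\eps^{-2})+\log(1+\eps^2e^{2j})\le2\log(e/\eps)+(1+a\eps^2)\log(1+e^{2j}/a).
\]
Since $\Gamma\log(e/\eps)\le2aR_0$ and $1+a\eps^2\le R_0$, this completes the proof of \eqref{eq: param}.

For (B), the sum over high $j$ is geometric and at most $C\eta/\omega\le C\eta/a$. The indices $j\le\log(2+M)$ each have $a\delta_j\le\eta$. By \eqref{eq: elem}, the other low indices contribute to $a\sum\delta_j$ at most
\[
\frac{2\eta a}\omega\sqrt{\frac{aT}{R_0}}\le C\eta\sqrt{\frac M{R_0}}\le C\eta\log(2+M).\qedhere
\]
\end{proof}

\subsection{Probability estimates for the Testing Epochs}\label{sec: prob}

Fix $|b|\le B$. We drop the subscript $b$ from $\prob_b$ and $\E_b$, and write $\|\cdot\|_p$ for the norm in $L^p(\prob_b)$. Let
\[
\Lambda=\log\log(3+|b|),\qquad R_1=R_0+\Lambda/\omega .
\]
Let $j_b$ be the largest $j\ge1$ with $\beta_j\le2|b|$, or $1$ if there is none. Then $j_b<j^*$, and $\beta_j>2|b|$ for all $j>j_b$. In particular $|b|\le e\beta_{j_b}/2$, so Lemma \ref{lem: J}(A) gives
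\begin{equation}\label{eq: jb}
J(\beta_{j_b})\le CJ(b).
\end{equation}
Also $j_b\le aT+\log(3+|b|)$, and therefore
\begin{equation}\label{eq: Hjb}
H_{j_b}\le C(\omega+\Lambda)\ \text{ always},\qquad H_{j_b}\le Ca\ \text{ if $j_b$ is low}.
\end{equation}

\emph{Magnitudes that are too large.} Let $\Delta_j$ and $\Sigma_j$ be the duration and the information of Testing Epoch $j$, taken to be $0$ if it does not occur. If $j>j_b$, then pulse $i$ returns $|\hat b|\ge\beta_j$ only if its normal variable satisfies $N^2\ge2^i/4$. This has probability at most $2\exp(-2^i/8)$. Hence, conditionally on the history before the Epoch,
\begin{equation}\label{eq: wrong}
\|\Delta_j\|_{16}\le C\delta_j,\qquad\|\Sigma_j\|_{16}\le C\beta_j^{-2}\qquad\text{for }j>j_b .
\end{equation}

\emph{Magnitudes that are too small.} Let $G=\max\{j_b-\mu,0\}$, and let $3\le g\le j_b$ be an integer. If $G\ge g$, then we rejected $j=j_b-g+1$, for which $\beta_j\le2e^{1-g}|b|\le|b|/2$. Rejection at pulse $i$ requires $|N|\ge2^{i/2}e^{g-1}/4$. Summing over $i$ gives
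\begin{equation}\label{eq: G}
\prob[G\ge g]\le C\exp(-ce^{2g}).
\end{equation}
After adjusting $C$, this holds for all $g\ge0$. Thus every fixed exponential moment of $G$ is bounded.

\emph{The total information.} The Epochs $j\le j_b$ that occur all have $j\ge j_b-G$, and $H_j$ is nondecreasing. So \eqref{eq: epoch} gives $b^2S(\theta)\le\sum_{j>j_b}b^2\Sigma_j+CH_{j_b}e^{2G}$. By \eqref{eq: wrong} and \eqref{eq: G},
\begin{equation}\label{eq: info}
\|b^2S(\theta)\|_{16}\le CH_{j_b}.
\end{equation}

\emph{The total duration.} Similarly, $\theta\le\sum_{j>j_b}\Delta_j+C(G+1)/\omega$. Since $a\Delta_j\le C$ along every path, we have $e^{32a\Delta_j}\le1+Ca\Delta_j$. By \eqref{eq: wrong}, for $j>j_b$ the conditional expectation of this quantity is at most $\exp(Ca\delta_j)$. Multiplying these bounds, and using \eqref{eq: G} and the Cauchy--Schwarz inequality, we get
\[
\|e^{2a\theta}\|_8\le C\exp\Big(Ca\sum_{j>j_b}\delta_j\Big).
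\]
By Lemma \ref{lem: param}(B), we can now fix $\eta$, depending only on $q_0$ and $T$, so that the right side is at most $C(2+M)^{1/2}\le CR_0$. Using Lemma \ref{lem: param}(B) once more, we conclude that
\begin{equation}\label{eq: time}
\begin{aligned}
&\|e^{2a\theta}\|_8\le CR_0&&\text{always},\\
&\|e^{2a\theta}\|_8\le C\ \text{ and }\ \|\theta\|_{16}\le C/\omega&&\text{if $j_b$ is high}.
\end{aligned}
\end{equation}

\emph{The error of the final estimate.} If $\mu\ge1$, let $N_*$ be the normal variable of the last pulse; if $\mu=0$, let $N_*=0$. For $j>j_b$, the event $\mu=j$ requires $N_*^2\ge H_j/4$. With $N$ a standard normal variable, it follows that
\[
\E[e^{N_*^2/4};\mu=j]\le e^{-H_j/32}\,\E[e^{3N^2/8}]\le2j^{-2}.
\]
For $1\le j\le j_b$, the same expectation is at most $\E[e^{N^2/4}]=\sqrt2$ times the probability that Testing Epoch $j$ occurs. That probability is at most $\prob[G\ge j_b-j]$. Summing over $j$ and using \eqref{eq: G} gives
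\begin{equation}\label{eq: N}
\|e^{N_*^2/8}\|_2\le C .
\end{equation}

\subsection{Expected cost before time $\tau$}

By \eqref{eq: nz}, $dn=(an+b\ell z)\,dt+\eps\ell\,d\hW$, so that
\[
e^{-at}n(t)=e^{-at}m^\circ(t)+b\int_0^te^{-as}\ell z\,ds .
\]
We have $z=0$ on $[\theta,\tau]$, and on all of $[\theta,\infty)$ if $\mu=0$. The Cauchy--Schwarz inequality and \eqref{eq: var} therefore give
\begin{equation}\label{eq: n}
n(t)^2\le\Xi e^{2at}\qquad\text{for }t\le\tau,\text{ and for all $t$ if }\mu=0,
\end{equation}
where
\[
\Xi=2\sup_{t\ge0}e^{-2at}m^\circ(t)^2+2b^2S(\theta)\min\{\theta,1/a\}.
\]
The supremum has bounded moments, by Doob's inequality and \eqref{eq: var}. So \eqref{eq: Hjb}, \eqref{eq: info} and \eqref{eq: time}, together with $e^{2a\tau}\le1+a\eps^2+e^{2a\theta}$, give
\begin{equation}\label{eq: Xi}
\begin{aligned}
&\|\Xi\|_8\le C,&&\|e^{2a\tau}\|_8\le CR_0&&\text{if $j_b$ is low},\\
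&\|\Xi\|_8\le CR_1,&&\|e^{2a\tau}\|_8\le C\Gamma&&\text{if $j_b$ is high}.
\end{aligned}
\end{equation}
For $j\ge0$ let
\[
\phi_j=a\beta_j^{-2}+\beta_j^{-1}+\omega^{-1}.
\]
By Lemma \ref{lem: J},
\begin{equation}\label{eq: phi}
\frac1a\le\phi_j\le\frac{3a}{\beta_j^2}\le CJ(\beta_j)\ \text{ for low }j,\qquad\Gamma\phi_j\le CJ(\beta_j)\ \text{ for high }j .
\end{equation}
Combining \eqref{eq: Xi}, \eqref{eq: phi} and \eqref{eq: jb}, we get in both cases
\begin{equation}\label{eq: key}
\phi_{j_b}\|\Xi e^{2a\tau}\|_4\le CR_1J(b).
\end{equation}

We can now bound the cost. By \eqref{eq: epoch}, Lemma \ref{lem: param}(A) and Lemma \ref{lem: J}(A), we have $\cE(\tau)\le CR_0e^{2G}J(\beta_{j_b})$. Hence $\E[\cE(\tau)]\le CR_0J(b)$. Since $m=n+bz$,
\[
\int_0^\tau m^2dt\le2\eps^2b^2S(\theta)+\Xi\,\frac{e^{2a\tau}-1}a .
\]
The first term has expectation at most $C\eps^2(\omega+\Lambda)\le CR_1J(b)$, by \eqref{eq: info}, \eqref{eq: Hjb} and Lemma \ref{lem: J}(A). If $j_b$ is low, the second term is controlled by \eqref{eq: key}, because $1/a\le\phi_{j_b}$. If $j_b$ is high, we use $(e^{2a\tau}-1)/a\le\eps^2+2\theta e^{2a\theta}$. By \eqref{eq: time} and \eqref{eq: elem}, the right side has $L^4$ norm at most $C\eps^2\omega\le CJ(b)$, and we apply \eqref{eq: Xi}. Altogether,
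\begin{equation}\label{eq: before}
\E\int_0^\tau(m^2+u^2)\,dt\le CR_1J(b).
\end{equation}

\subsection{Expected cost after time $\tau$}

Suppose first that $\mu\ge1$, and condition on $\cF_\tau$. Write $k=k_\mu$, $f=m-\hat m$ and $\rho=b/\hat b-1$. Since $z(\tau)=0$, we have $m(\tau)=n(\tau)$ and $f(\tau)=0$. Since $|\hat b|\ge\beta_\mu$ and the last pulse had information at least $H_\mu\beta_\mu^{-2}$,
\begin{equation}\label{eq: rho}
\rho^2\le N_*^2/H_\mu\le N_*^2/(400kD_\mu).
\end{equation}
During the Control Epoch, \eqref{eq: m} gives
\begin{align*}
dm&=\big(-km+(a+k)f-\rho(a+k)(m-f)\big)\,dt+\eps\ell\,d\hW,\\
df&=\big(-\omega f-\rho(a+k)(m-f)\big)\,dt+\eps(\ell-a-\omega)\,d\hW .
\end{align*}
Let $\Phi=m^2+4f^2$. We have $a\le k\le\omega$, $4|mf|\le\Phi$ and $|(m-f)(m+4f)|\le\frac52\Phi$. By It\^o's formula and \eqref{eq: ell}, the drift of $\Phi$ is therefore at most
\[
-k\Phi+10|\rho|k\Phi+16\Gamma\le\big(-\tfrac12+50\rho^2\big)k\Phi+16\Gamma .
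\]
Gronwall's inequality and \eqref{eq: rho} give
\begin{equation}\label{eq: Phi}
\E[\Phi(\tau+t)|\cF_\tau]\le e^{N_*^2/8}\big(n(\tau)^2e^{-kt/2}+32\Gamma/k\big)\qquad\text{for }0\le t\le D_\mu .
\end{equation}
Note that this holds however poor the estimate $\hat b$ is. Since
\[
m^2+u^2\le(1+5k^2\beta_\mu^{-2})\Phi\le Ck\phi_\mu\Phi,
\]
the conditional expectation of $\int(m^2+u^2)\,dt$ over the Control Epoch is at most
\begin{equation}\label{eq: control}
Ce^{N_*^2/8}\,\phi_\mu\big(n(\tau)^2+\Gamma D_\mu\big).
\end{equation}

We turn to the Final Epoch, which starts at $t'=\tau+D_\mu$. If $\mu$ is high, then $t'\ge T$ and there is nothing to pay. If $\mu$ is low, then $k=a$ and $e^{2a(T-t')}\le a^2\beta_\mu^{-2}$. With $u=0$, \eqref{eq: m} shows that the conditional expectation given $\cF_{t'}$ of $\int m^2dt$ over the rest of the game is at most $a\beta_\mu^{-2}(m(t')^2+2\Gamma/a)$. By \eqref{eq: Phi} and the inequality $1/a\le D_\mu$, the Final Epoch also obeys the bound \eqref{eq: control}.

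In \eqref{eq: control} we have $n(\tau)^2\le\Xi e^{2a\tau}$. We also have $\phi_\mu\Gamma D_\mu\le CR_0J(\beta_\mu)$. For high $\mu$ this follows from \eqref{eq: phi}. For low $\mu$ it follows from $\phi_\mu D_\mu\le3K_\mu\beta_\mu^{-2}$ and \eqref{eq: param}.

If instead $\mu=0$, then $u=0$ and $m=n$ after time $\tau$. By \eqref{eq: n}, the remaining integral of $m^2$ is at most $\Xi e^{2aT}/a=\Xi e^{2at_0}a\beta_0^{-2}\le\phi_0\Xi e^{2a\tau}$.

In all cases $\phi_\mu\le e^{2G}\phi_{j_b}$ and $J(\beta_\mu)\le e^{2G}J(\beta_{j_b})$. Hence
\begin{equation}\label{eq: after}
\begin{aligned}
\E\int_{\min\{\tau,T\}}^T(m^2+u^2)\,dt
&\le C\,\E\Big[e^{N_*^2/8}e^{2G}\big(\phi_{j_b}\Xi e^{2a\tau}+R_0J(\beta_{j_b})\big)\Big]\\
&\le CR_1J(b).
\end{aligned}
\end{equation}
The last step is H\"older's inequality with exponents $2,4,4$, together with \eqref{eq: N}, \eqref{eq: G}, \eqref{eq: key} and \eqref{eq: jb}.

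\subsection{Conclusion of the proof}

By \eqref{eq: J}, $\int_0^TP\,dt\le J(b)$. So \eqref{eq: cost}, \eqref{eq: before} and \eqref{eq: after} prove Proposition \ref{prop: upper}. In particular,
\[
\cR(a,\eps,B)\le C\big(R_0+\omega^{-1}\log\log B\big)\qquad\text{for }3\le B<\infty .
\]
By Lemma \ref{lem: J}(A), the strategy $u\equiv0$ shows that $\cR(a,\eps,B)\le Ce^{2aT}/(a\eps^2\omega)$ for every $B\le\infty$. The better of these two strategies gives the upper bound in \eqref{eq: main}. The lower bound follows from Propositions \ref{prop: large}, \ref{prop: search} and \ref{prop: start}, together with the trivial inequality $\cR\ge1$. This completes the proof of Theorem \ref{thm: main}.

\end{document}
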